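# A Short Proof of the Fed-CBS Convergence Bound via Unsquared Error Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-balanced client sampling in federated learning (FL) is supported by the convergence theorem of Zhang et al. (2023), which bounds the gradient norm in terms of the class imbalance of the selected data. Its proof is a long chain of squared-norm estimates, two of them imported from earlier work. We give a self-contained proof of about one page, in which errors are added in root mean square and squared only once. The statement needs a correction: with $B\ge3$ classes, the published inequality is false. For nonnegative losses, we prove it with the imbalance term multiplied by $B/2$, keeping the learning rate and every other constant. For $B=2$ this is exactly the published bound, and no multiplier $B/3$ or smaller is valid for any $B$. For losses of arbitrary sign, the same proof gives a bound with an $O(1/K)$ correction, which cannot be dropped.

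## 1. Introduction

In each round of FL, a server chooses a few clients, lets them train on their own data, and averages their updates (McMahan et al., 2017). If the chosen clients over-represent some labels, the average is biased. The Fed-CBS mechanism of Zhang et al. (2023) measures this by the Quadratic Class-Imbalance Degree (QCID) and favors client sets for which it is small. Their main guarantee, Theorem 4.5 of that paper, bounds the squared gradient norm by a vanishing term plus a floor that decreases with the expected QCID.

The proof splits a squared error repeatedly. It takes a second-moment estimate and the client-drift estimate from Wang et al. (2020). Two of its steps also lose terms that matter. Our contributions are the following.

- We prove the convergence theorem, in corrected form, without importing any lemma (Section 4 and Appendix A). Client drift takes one inequality, and no recursion over local steps is unrolled.
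- The proof covers both the update analyzed by Zhang et al. and ordinary model averaging. It allows adaptive selection and needs no independence between clients.
- We show by two quadratic examples that corrections are unavoidable (Section 5).

## 2. Preliminary and Related Work

There are finitely many clients and $B\ge2$ classes. Client $n$ has $q_n$ samples, with label distribution $\boldsymbol\alpha_n=(\alpha_{n,b})_b$. Let $F_{n,b}$ be its mean loss on class $b$. Let $\widetilde F_b$ be the mean loss on class $b$ over all clients' data, which is a convex combination of the $F_{n,b}$. The **local** and **global objectives** are
$$F_n=\sum_b\alpha_{n,b}F_{n,b},\qquad \widetilde F=\frac1B\sum_b\widetilde F_b .$$
For a selected set $\mathcal M$, put $p_n=q_n/\sum_{m\in\mathcal M}q_m$. Its **grouped distribution** and imbalance are
$$\bar{\boldsymbol\alpha}=\sum_{n\in\mathcal M}p_n\boldsymbol\alpha_n,\qquad \mathrm{QCID}(\mathcal M)=\sum_b\Big(\bar\alpha_b-\frac1B\Big)^2=\|\bar{\boldsymbol\alpha}\|^2-\frac1B .$$

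In round $k$, each client $n\in\mathcal M_k$ starts from $w_{n,0}=w^{(k)}$ and takes $\tau\ge2$ stochastic gradient steps. The server then aggregates:
$$w_{n,t+1}=w_{n,t}-\eta g_{n,t},\qquad w^{(k+1)}=w^{(k)}-\frac{\rho}{\tau}\sum_{n\in\mathcal M_k}p_n\sum_{t<\tau}g_{n,t}.\tag{1}$$
We allow any fixed $\rho\in[\eta,\tau\eta]$. The appendix of Zhang et al. uses $\rho=\eta$, and averaging the local models gives $\rho=\tau\eta$.

### 2.1 Pitfalls in the Published Bound

We use the constants $\delta,\gamma,\kappa$ of Section 4. The two faulty steps are in Appendix B.5 of Zhang et al.

First, Cauchy–Schwarz bounds the term called $T_3$ there by $B\,\mathbb E[\mathrm{QCID}]\,(\delta\|\nabla\widetilde F\|^2+\gamma^2)$. The factor $B$ is then dropped from the $\gamma^2$ part.

Second, the treatment of $T_4$ bounds $\|\nabla F_n-\nabla\widetilde F\|^2$ by $\kappa^2/B$. However, clients with different label distributions can have different gradients even when $\kappa=0$.

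### 2.2 Related Work

Viewing a round as a biased gradient step is standard, and our descent inequality is the one used by Wang et al. (2020) and Ajalloeian & Stich (2020). Bounding a mismatch of weights by Cauchy–Schwarz also appears in Wang et al. (2020), and Zhang et al. apply it to classes. Wang et al. (2025) and Nair et al. (2026) give class-wise versions that retain the dependence on the number of classes. Both assume bounded gradients, and the latter treats full participation, so neither gives the theorem considered here.

Khaled & Richtárik (2020) use the inequality $\|\nabla f\|^2\le2L(f-\inf f)$ for nonconvex SGD, and handle the resulting recursion by a weighted sum. Das et al. (2020) and Wang et al. (2026) use the same inequality for FedAvg. The latter work allows more general noise but samples clients uniformly, and reaches its one-round estimate through seven lemmas. We know of no other proof, or earlier correction, of the Fed-CBS theorem itself.

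## 3. Methodology

**Add first, square once.** We measure errors in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$. The largest change in a client's gradient during a round is at most a known quantity plus one tenth of itself, so it is bounded immediately. This is the familiar a priori estimate from the theory of differential equations. It replaces the summed, squared drift estimate of Wang et al. (2020). Drift, imbalance and within-class error then add by the triangle inequality.

**Use one measure of gradient size.** Both imbalance and drift are controlled by
$$H(w)=\frac1B\sum_b\|\nabla\widetilde F_b(w)\|^2 .$$
The same Cauchy–Schwarz inequality handles both, so no separate bound on $\nabla F_n-\nabla\widetilde F$ is needed.

**Stop at the first good round.** For nonnegative losses, $H\le2L\widetilde F$. Until the desired bound is met, the expected loss decreases, which keeps $\mathbb EH$ bounded. The classical counting argument for gradient descent then finishes the proof, without a weighted sum.

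## 4. Convergence Analysis

The four assumptions are those of Zhang et al.

**Assumption 4.1 (Smoothness).** Every $\nabla F_{n,b}$ is $L$-Lipschitz, and $\nabla\widetilde F$ is $L_{\widetilde F}$-Lipschitz.

**Assumption 4.2 (Gradient Noise).** Given the selection and all earlier steps, $z_{n,t}=g_{n,t}-\nabla F_n(w_{n,t})$ has mean zero and second moment at most $\sigma^2$.

**Assumption 4.3 (Dissimilarity Between Classes).** $H(w)\le\delta\|\nabla\widetilde F(w)\|^2+\gamma^2$ for all $w$, where $\delta\ge1$.

**Assumption 4.4 (Similarity Within Classes).** $\|\nabla F_{n,b}(w)-\nabla\widetilde F_b(w)\|\le\kappa$ for all $n,b,w$.

Let $Q$ be a constant with $\mathbb E[\mathrm{QCID}(\mathcal M_k)\mid\text{earlier rounds}]\le Q$ for all $k$. For a fixed sampling law, as in the original analysis, one takes $Q=\mathbb E[\mathrm{QCID}]$. Also as there, we fix the number of rounds $K$ and $s\in(0,1)$, and require
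$$\eta=\frac{s}{10L\sqrt{\tau(\tau-1)K}},\qquad V=\frac13-\delta BQ>0 .$$
Write $r_k=\mathbb E\|\nabla\widetilde F(w^{(k)})\|^2$ and
$$\Phi(c)=\frac{\sigma^2s^2}{25\tau K}+\frac{sL_{\widetilde F}\sigma^2}{10L\sqrt{\tau(\tau-1)K}}+5\kappa^2+\frac{10L\sqrt{\tau(\tau-1)}\,\widetilde F(w^{(0)})}{s\sqrt K}+c\,\gamma^2Q .$$
The published claim is that $\min_{k\le K}r_k\le\Phi(1)/V$ whenever $\widetilde F>0$. The expectation in $r_k$ is omitted from the published statement but is present in its proof.

**Theorem 4.5.** *Let Assumptions 4.1–4.4 hold, with $\eta$, $Q$ and $V$ as above.*

*(a) If the class losses $\widetilde F_b$ are nonnegative, then*
$$\min_{0\le k<K}r_k\le\frac{\Phi(B/2)}{V}.$$

*(b) If only $\widetilde F$ is assumed nonnegative, then*
$$\Big(V-\frac{3\delta s^2}{50K}\Big)\frac1K\sum_{k<K}r_k\le\Phi(B/2)+\frac{3\gamma^2s^2}{50K}.$$

The sign condition in (a) holds for cross-entropy and squared loss. Part (b) needs only the sign condition stated by Zhang et al. Their qualitative conclusion stands in both cases: a sampler with smaller $Q$ has a better guarantee.

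## 5. Examples

We test the statement on two one-dimensional problems with exact gradients. Both satisfy Assumptions 4.1–4.4 and $V>0$, and both work for every admissible $\rho$. The constructions are in Appendix B.

### 5.1 A Class-Balanced Global Dataset

**Theorem 5.1 (The Sign of the Losses Matters).** *For all large $K$ there is an instance with $B=2$, $\widetilde F>0$ and $Q=0$ such that $\min_{k\le K}r_k>\Phi(c)/V$ for every $c$.*

So the sign condition in (a) cannot be weakened to $\widetilde F>0$, and the correction in (b) cannot be dropped.

### 5.2 A Class-Imbalanced Global Dataset

**Theorem 5.2 (The Number of Classes Matters).** *For every $B\ge2$ there are an instance with positive losses and Fed-CBS selection, and a horizon $K$, such that $\min_{k\le K}r_k>\Phi(B/3)/V$.*

So the published bound fails for every $B\ge3$, and the multiplier $B/2$ is within a factor $3/2$ of the best possible.

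## 6. Conclusion

The Fed-CBS guarantee follows from one drift inequality, Cauchy–Schwarz and the descent lemma. For nonnegative losses, the published constants are valid exactly when $B=2$. In general the imbalance term must grow linearly with $B$, and no other change is needed.

## A. Proof of Theorem 4.5

The functions $F_n$, $\widetilde F_b$ and $\widetilde F$ are convex combinations of the $F_{n,b}$, so they are $L$-smooth. Since $\Phi$ is nondecreasing in $L_{\widetilde F}$, we may assume $L_{\widetilde F}\le L$. Put
$$f_k=\mathbb E\widetilde F(w^{(k)}),\qquad \varepsilon=\eta L\sqrt{\tau(\tau-1)}=\frac{s}{10\sqrt K}<\frac1{10}.$$
Then $\eta L\le\rho L\le2\varepsilon<\frac12$, and
$$\Phi(c)=\frac{4\varepsilon^2\sigma^2}{\tau}+\eta L_{\widetilde F}\sigma^2+5\kappa^2+\frac{f_0}{\eta K}+c\gamma^2Q .$$
All iterates have finite second moments, because the gradients are Lipschitz and the noise has bounded variance.

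Fix a round $k$, and condition on the earlier rounds and on $\mathcal M_k$. Write $\mathbb E'$ for this conditional expectation and $|X|=(\mathbb E'\|X\|^2)^{1/2}$ for the associated norm. Abbreviate
$$w=w^{(k)},\qquad G=\nabla\widetilde F(w),\qquad H=H(w),\qquad \chi=B\cdot\mathrm{QCID}(\mathcal M_k).$$
By (1), $w^{(k+1)}=w-\rho(h+z)$, where
$$h=\frac1\tau\sum_{n,t}p_n\nabla F_n(w_{n,t}),\qquad z=\frac1\tau\sum_{n,t}p_nz_{n,t}.$$
Each client's noises are martingale differences, so $|\sum_{j<t}z_{n,j}|\le\sigma\sqrt t$. Hence $\mathbb E'z=0$ and, by the triangle inequality, $|z|\le\sigma/\sqrt\tau$.

**Drift.** Let $D_n=\max_{t<\tau}|\nabla F_n(w_{n,t})-\nabla F_n(w)|$. Since $w_{n,t}-w=-\eta\sum_{j<t}(\nabla F_n(w_{n,j})+z_{n,j})$, smoothness gives
$$D_n\le\eta L\Big[(\tau-1)\big(\|\nabla F_n(w)\|+D_n\big)+\sigma\sqrt{\tau-1}\Big]\le\varepsilon\Big(\|\nabla F_n(w)\|+D_n+\frac{\sigma}{\sqrt\tau}\Big).$$
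Therefore $D_n\le\frac{10}9\varepsilon\,(\|\nabla F_n(w)\|+\sigma/\sqrt\tau)$.

**Bias.** By Assumption 4.4, $\nabla F_n(w)$ is within $\kappa$ of $\sum_b\alpha_{n,b}\nabla\widetilde F_b(w)$. Cauchy–Schwarz gives $\sum_b|u_b|\,\|\nabla\widetilde F_b(w)\|\le\|u\|\sqrt{BH}$ for $u\in\mathbb R^B$. Taking $u_b=\bar\alpha_b-1/B$ and then $u_b=\bar\alpha_b$, we get
$$\Big\|\sum_np_n\nabla F_n(w)-G\Big\|\le\kappa+\sqrt{\chi H},\qquad \sum_np_n\|\nabla F_n(w)\|\le\kappa+\sqrt{(1+\chi)H}.$$
The triangle inequality and $1+\frac{10}9\varepsilon\le\frac{10}9$ now give
$$|h-G|\le\kappa+\sqrt{\chi H}+\sum_np_nD_n\le\sqrt{\chi H}+\frac{10}9\Big(\kappa+\varepsilon\sqrt{(1+\chi)H}+\frac{\varepsilon\sigma}{\sqrt\tau}\Big).$$
Square this by Cauchy–Schwarz against the vector $(\sqrt2,\frac59,\frac59,\frac59)$, whose squared length is less than $3$:
$$\frac13|h-G|^2\le\frac{\chi H}2+4\kappa^2+4\varepsilon^2(1+\chi)H+\frac{4\varepsilon^2\sigma^2}\tau.\tag{2}$$

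**Descent.** Use smoothness and $|h+z|^2\le2|h|^2+2|z|^2$, followed by $\rho L_{\widetilde F}\le\frac12$ and $\rho\le\tau\eta$:
$$\begin{aligned}\mathbb E'\widetilde F(w^{(k+1)})-\widetilde F(w)&\le-\rho\,\mathbb E'\langle G,h\rangle+\rho^2L_{\widetilde F}\Big(|h|^2+\frac{\sigma^2}\tau\Big)\\&\le\frac\rho2\big(|h-G|^2-\|G\|^2\big)+\rho\eta L_{\widetilde F}\sigma^2 .\end{aligned}$$
Multiply by $2/(3\rho)$, insert (2), and average over $\mathcal M_k$. This replaces $\chi$ by at most $BQ<\frac13$, and so $4(1+\chi)$ by at most $6$. Apply Assumption 4.3 to the term $BQH/2$ and take full expectations:
$$\frac2{3\rho}(f_{k+1}-f_k)\le\Phi(B/2)-Vr_k-\frac{f_0}{\eta K}+6\varepsilon^2\,\mathbb EH(w^{(k)}).\tag{3}$$

**Part (a).** For every $x$, smoothness gives
$$0\le\widetilde F_b\big(x-\nabla\widetilde F_b(x)/L\big)\le\widetilde F_b(x)-\frac{\|\nabla\widetilde F_b(x)\|^2}{2L}.$$
Thus $H\le2L\widetilde F$ everywhere. Since $\varepsilon^2K<\frac1{100}$ and $\eta L<1$, the last term of (3) is at most $12\varepsilon^2Lf_k\le f_k/(3\eta K)$.

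Suppose that $Vr_k>\Phi(B/2)$ for every $k<K$. Whenever $f_k\le f_0$, inequality (3) gives
$$f_{k+1}<f_k-\frac{\rho f_0}{\eta K}\le f_k-\frac{f_0}K .$$
By induction this holds for all $k<K$. Hence $f_K<0$, a contradiction.

**Part (b).** In (3), use $\mathbb EH(w^{(k)})\le\delta r_k+\gamma^2$ and average over $k<K$. The left side telescopes to at least $-f_0/(\eta K)$. Since $6\varepsilon^2=3s^2/(50K)$, the claim follows. ∎

## B. Proofs of Theorems 5.1 and 5.2

Both constructions start at a point that the expected update does not move, in the spirit of the quadratic example of Wang et al. (2020).

### B.1 Proof of Theorem 5.1

Take $B=\tau=2$ and two clients of equal size, both always selected. Client $n$ holds only class $n$. Let $F_{n,b}=\widetilde F_b$, where
$$\widetilde F_1(w)=1+w^2+aw,\qquad \widetilde F_2(w)=1-aw .$$
Then $\widetilde F=1+w^2/2>0$, $L=2$, $L_{\widetilde F}=1$ and $Q=\kappa=\sigma=0$. Assumption 4.3 holds because $H=w^2+(w+a)^2\le3w^2+2a^2$.

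One round changes $w$ by $-\frac\rho2[(1-\eta)(2w+a)-a]$. With $a=2(1-\eta)/\eta$ and $w^{(0)}=1$, this change is zero, so $r_k=1$ for all $k$. But $\Phi(c)/V=9/(2\eta K)$, which tends to $0$ as $K\to\infty$. ∎

### B.2 Proof of Theorem 5.2

Take two clients with $q_1=3q_2$ and the common label distribution
$$\Big(\frac1B+u,\ \frac1B-u,\ \frac1B,\dots,\frac1B\Big),$$
where $u>0$ is small and rational. Let
$$F_{n,b}(w)=1+\tfrac12(w-a_b-e_n)^2,\qquad (a_b)=\Big(\frac{50}u,-\frac{50}u,0,\dots,0\Big),\qquad (e_1,e_2)=(-1,3).$$
Then $\nabla\widetilde F_b=w-a_b$ and $\nabla\widetilde F=w$. The assumptions hold with
$$L=L_{\widetilde F}=\delta=1,\qquad\sigma=0,\qquad\kappa=3,\qquad\gamma^2=\frac{5000}{Bu^2},\qquad Q=2u^2 .$$

Select one client per round. The Fed-CBS probabilities depend only on the clients' QCID values and past selection counts. The QCID values are equal, so by symmetry each client has unconditional probability $\frac12$ in every round.

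The local gradients are $w-99$ and $w-103$. Hence
$$w^{(k+1)}=(1-\theta)w^{(k)}+\theta m_k,\qquad \theta=\frac\rho\tau\sum_{t<\tau}(1-\eta)^t\in(0,1),$$
where $m_k\in\{99,103\}$ has mean $101$. Starting from $w^{(0)}=101$, we have $\mathbb Ew^{(k)}=101$. Thus $r_k\ge101^2=10201$ for all $k$. On the other hand,
$$\lim_{u\to0}\lim_{K\to\infty}\frac{\Phi(B/3)}V=3\Big(45+\frac{10^4}3\Big)=10135<10201 .$$
A small $u$ and a large $K$ give the required instance. ∎

The same instance refutes the bound read without expectations. With positive probability client 2 is selected in all $K$ rounds, and then $w^{(k)}\ge101$ throughout.
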